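\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bd}{\bar\delta}

\begin{document}
\title{Sharp Stability Thresholds for the Modified Discrepancy Principle in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal dual active set algorithm with continuation of Fan, Jiao and Lu is stopped by a modified
discrepancy principle: the data are refitted by least squares on the current active set, and the first
refit whose residual is below the noise level is returned. In this paper, we determine when this output
is a stable reconstruction of a $T$-sparse signal. On a fixed geometric grid of parameters, no restricted
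isometry condition is sufficient. If the stopping point is resolved index by index, the sharp threshold
for the restricted isometry constant of order $tT$, as $T$ grows, is $t/(3+|t-1|)$ for every $t>0$.
In particular, $\delta_{2T+2}<1/2$ implies stability and no bound on $\delta_{2T}$ above $1/2$ does,
although basis pursuit denoising is stable up to $1/\sqrt2$. Further, a sufficiently large tolerance
restores the threshold $1/\sqrt2$ on every grid. The main tool is a lower bound for the smallest singular
value of the active columns that does not involve their number.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing (CS), a signal $x^\dag\in\R^p$ with at most $T$ nonzero entries is to be
reconstructed from the measurement
\begin{equation}\label{eq:data}
 y=\Psi x^\dag+\eta,\qquad \|\eta\|\le\epsilon,
\end{equation}
where $\Psi\in\R^{n\times p}$ and the noise level $\epsilon$ are known. Two standard convex models
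\cite{bp} are basis pursuit denoising (BPDN),
\begin{equation}\label{eq:bpdn}
 \min_{x\in\R^p}\|x\|_1\quad\text{subject to}\quad\|\Psi x-y\|\le\epsilon,
\end{equation}
and $\ell_1$-regularized least squares,
\begin{equation}\label{eq:lasso}
 \min_{x\in\R^p}\tfrac12\|\Psi x-y\|^2+\lambda\|x\|_1 .
\end{equation}
A reconstruction $\hat x$ is stable if $\|\hat x-x^\dag\|\le C\epsilon$. For BPDN, such a bound follows from the
restricted isometry property (RIP) \cite{crt}, and the optimal condition is known \cite{dg,cz,zl}.
It is $\delta_{tT}<\delta_{\rm BP}(t)$, where
\[
 \delta_{\rm BP}(t)=\frac{t}{4-t}\quad(0<t<4/3),\qquad
 \delta_{\rm BP}(t)=\sqrt{1-1/t}\quad(t\ge4/3).
\]

Fan, Jiao and Lu \cite{fjl} solve \eqref{eq:lasso} on a grid $\lambda_s=\lambda_0\rho^s$ by a primal dual active
set algorithm with continuation (PDASC). To stop it, they introduce a modified discrepancy principle (MDP).
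At each $\lambda_s$ the data are fitted by least squares on the active set, and the first fit with residual at most
$\epsilon$ is the output. In their experiments this rule is more accurate than the classical discrepancy principle
and selects fewer columns. Their global convergence theorem concerns exact data, and no error estimate is given
for the MDP. Its output is feasible for \eqref{eq:bpdn}, but in general it minimizes neither
\eqref{eq:bpdn} nor \eqref{eq:lasso}. It is therefore natural to ask whether the MDP is stable, and whether it is
stable under the same conditions as the $\ell_1$ model that it debiases.

Refitting is a common postprocess \cite{gpsr}, and we mention only the results closest to this question.
Belloni and Chernozhukov \cite{bc} estimate its error by bounding the number of selected columns and then using
a sparse eigenvalue of that order. Bounds on this number are given in \cite{zh,ftz,mcrae}, and related Lipschitz
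estimates for the minimizer in \cite{bbh}. The sparsity bounds assume that $\lambda$ dominates the noise.
Constrained versions of the refit are analyzed in \cite{chs}. Sharp RIP thresholds for the minimizers
of \eqref{eq:lasso} under a sparsity cap were recently obtained in \cite{ryz}.
For the $\ell_0$ version of PDASC, stopping by the residual is analyzed in \cite{jjl}. There the RIP
constant is of order $T^{-1/2}$ and the noise is small, so that the active sets stay inside the true support.

These arguments do not settle the question. The MDP need not stop while $\lambda$ dominates the noise.
Moreover, the set it selects can be arbitrarily many times larger than the order of the RIP,
even in the range where the rule turns out to be stable.

The main contributions of this paper are threefold. First, we bound the smallest singular value of the active
columns in terms of the norm of a dual vector, however many columns there are. Second, and most importantly,
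we use this bound to find the sharp threshold
\begin{equation}\label{eq:thr}
 \delta_{\rm MDP}(t)=\frac{t}{3+|t-1|}
\end{equation}
for the MDP with a resolved stopping point. It equals $\delta_{\rm BP}(t)$ for $t\le1$ and is strictly smaller for
all $t>1$. Third, we show that on a fixed grid the threshold is zero, and that it becomes $\delta_{\rm BP}(t)$,
for $t\ge4/3$, once the tolerance is a large enough multiple of $\epsilon$.

The paper proceeds as follows. Section II formulates the stopping rules and states the results.
Section III contains two explicit examples, and Section IV lists open questions. The proofs are collected in
the appendices.

\section{Modified Discrepancy Principle}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\one$ for a vector of ones, $J=\one\one^\top$,
and $a_+=\max\{a,0\}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The RIP constant
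$\delta_k$ is the least $\delta\ge0$ with
\[
 (1-\delta)\|x\|^2\le\|\Psi x\|^2\le(1+\delta)\|x\|^2\quad\text{for all $k$-sparse }x.
\]
The columns $\Psi_i$ are not assumed to be normalized. For an index set $A$, let $P_A$ be the orthogonal projection
onto the range of $\Psi_A$, and let
\[
 R(A)=\|(I-P_A)y\|.
\]
The refit $x^A$ is the least squares solution supported on $A$, of minimal norm if there are several.
We call $A$ \emph{accepted} if $R(A)\le\epsilon$, and \emph{rejected} otherwise.

A vector $x$ minimizes \eqref{eq:lasso} if and only if $r=y-\Psi x$ and $d=\Psi^\top r$ satisfy
\begin{equation}\label{eq:kkt}
 |d_i|\le\lambda,\qquad d_ix_i=\lambda|x_i|,\qquad i=1,\dots,p.
\end{equation}
Then $r/\lambda$ is the projection of $y/\lambda$ onto $\{w:\|\Psi^\top w\|_\infty\le1\}$. Hence $r=r(\lambda)$ and
$d=d(\lambda)$ do not depend on the minimizer and are continuous in $\lambda>0$. Every minimizer is supported in
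\[
 E(\lambda)=\{i:|d_i(\lambda)|=\lambda\}.
\]
We assume throughout that the problems \eqref{eq:lasso} are solved exactly, so the inner solver plays no role.

\subsection{Motivation and stopping rules}
The rule of \cite{fjl} is Algorithm \ref{alg:grid} with $\tau=1$. A factor $\tau>1$ is customary for the classical
discrepancy principle \cite{ehn}, and we return to it in subsection E.

\begin{algorithm}[H]
\caption{MDP on a grid}\label{alg:grid}
\begin{algorithmic}[1]
\STATE Input: $\rho\in(0,1)$, $\tau\ge1$, $\lambda_0=\|\Psi^\top y\|_\infty$, $A_0=\emptyset$, $s=0$.
\WHILE{$R(A_s)>\tau\epsilon$}
\STATE Increase $s$ by one and set $\lambda_s=\lambda_0\rho^s$.
\STATE Let $A_s$ be the support of a minimizer $x(\lambda_s)$ of \eqref{eq:lasso}.
\ENDWHILE
\STATE Output: $\hat x=x^{A_s}$.
\end{algorithmic}
\end{algorithm}

Many indices may enter between two grid points. To separate this effect from the rule itself, we also consider
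the version which tests the indices as they enter.

\begin{algorithm}[H]
\caption{Resolved MDP}\label{alg:res}
\begin{algorithmic}[1]
\STATE If $\|y\|\le\epsilon$, output $\hat x=0$ and stop.
\STATE Let $\hat\lambda$ be the largest $\lambda$ for which $E(\lambda)$ is accepted.
\STATE Let $A$ be the support of a limit point of minimizers as $\lambda\downarrow\hat\lambda$.
\STATE Append the indices of $E(\hat\lambda)\setminus A$ to $A$ one at a time, in any order, until $A$ is accepted.
\STATE Output: $\hat x=x^A$.
\end{algorithmic}
\end{algorithm}

Both rules are well defined. Comparison with $x^\dag$ in \eqref{eq:lasso} gives
$\|r(\lambda)\|^2\le\epsilon^2+2\lambda\|x^\dag\|_1$. As there are finitely many index sets, the support of every
minimizer is accepted when $\lambda$ is small. The maximum in step 2 exists because $d$ is continuous and
$E(\lambda)=\emptyset$ for $\lambda>\lambda_0$. The set in step 3 lies in $E(\lambda)$ for some $\lambda>\hat\lambda$,
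so it is rejected. Thus, unless it stops at step 1, Algorithm \ref{alg:res} returns $x^{A\cup\{j\}}$, where
\begin{equation}\label{eq:form}
 \supp x\subseteq A,\qquad A\cup\{j\}\subseteq E(\lambda),\qquad R(A\cup\{j\})\le\epsilon<R(A)
\end{equation}
for a minimizer $x$ at $\lambda=\hat\lambda$.

If the minimizers are unique and indices enter or leave one at a time, Algorithm \ref{alg:res} selects the first
accepted support on the homotopy path \cite{opt}. For such data it agrees with the rule of \cite{fjl} for all $\rho$
close enough to $1$.

\subsection{Conditioning of active sets}
The RIP directly controls only sets whose size does not exceed its order. Active columns have an additional
property: they all have the same correlation, up to sign, with one vector. The next theorem shows that this can
replace a bound on their number.

\begin{theorem}\label{thm:cond}
Let $A$ and $F$ be disjoint index sets, let $k\ge1$ be an integer and $\delta=\delta_{k+|F|+1}$. Suppose that $w\ne0$
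satisfies $|\Psi_i^\top w|\ge1$ for all $i\in A$. Then every $h$ supported on $A\cup F$ satisfies
\[
 \|\Psi h\|^2\ge\min\Big\{1-\delta,\ \frac{k}{\|w\|^2}-2\delta\Big\}\|h\|^2 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remark}
The factor $2$ cannot be replaced by a smaller constant. Section III-A exhibits linearly dependent columns
with $\|w\|^2=\ell$ and $\delta_{k+1}\le(k+1)/(2\ell)$, for any $\ell\ge2$.
\end{remark}

\subsection{Stability analysis}
We begin with the rule exactly as it is used in \cite{fjl}. No RIP condition, including Assumption 1 of that
paper, yields an error bound for it, and the loss can be due to the refit alone.

\begin{theorem}\label{thm:grid}
Let $T,k\ge1$, $\delta,\rho\in(0,1)$ and $K>0$. There are a matrix with unit columns and $\delta_k\le\delta$, and data
\eqref{eq:data} with $\|\eta\|=\epsilon>0$, for which Algorithm \ref{alg:grid} with $\tau=1$ stops at $s=1$ and
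\[
 \|x(\lambda_1)-x^\dag\|\le\epsilon,\qquad \|\hat x-x^\dag\|\ge K\epsilon .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Now we turn to the resolved rule. For an integer $m\ge1$, put
\begin{equation}\label{eq:ell}
 \ell=\max\{T+m,\,2T-m\},\qquad\text{so that}\quad \frac m\ell=\delta_{\rm MDP}\Big(\frac{2m}T\Big).
\end{equation}
For $m=T$ this value is $1/2$.

\noindent\textbf{Assumption 1:} For some $m\ge1$, the margin $\Delta=m/\ell-\delta_{2m+2}$ is positive.

\begin{theorem}\label{thm:main}
Let Assumption 1 hold. For all data \eqref{eq:data}, the output of Algorithm \ref{alg:res} satisfies
\[
 \|\hat x-x^\dag\|\le133\,\Delta^{-9/2}\,\epsilon .
\]
Further, if $\|y\|>\epsilon$, the eigenvalues of $\Psi_A^\top\Psi_A$ are at least $\Delta$ when $A$ is the selected set,
and when $A=E(\lambda)$ with $\lambda>\hat\lambda$.
\end{theorem}
\begin{IEEEproof}
See Appendix C.
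\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
Let $T\ge2$, $m\ge1$, $\delta>m/\ell$ and $K>0$. There are a matrix with $\delta_{2m}\le\delta$ and data \eqref{eq:data}
with $\|\eta\|=\epsilon>0$ for which the output of Algorithm \ref{alg:res} is unique and satisfies
$\|\hat x-x^\dag\|\ge K\epsilon$. Algorithm \ref{alg:grid} with $\tau=1$ has the same output for all $\rho$ close enough
to $1$. If $2m\ge T$, the matrix has unit columns.
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Call a rule \emph{uniformly stable} at $(t,\delta)$ if there is a $C$ such that $\|\hat x-x^\dag\|\le C\epsilon$ for all
large $T$, all matrices with $\delta_{\lceil tT\rceil}\le\delta$ and all data \eqref{eq:data}.

\begin{corollary}\label{cor}
For every $t>0$, Algorithm \ref{alg:res} is uniformly stable if $\delta<\delta_{\rm MDP}(t)$, and it is not uniformly
stable if $\delta>\delta_{\rm MDP}(t)$. For $t\ge1$ the same holds within the class of matrices with unit columns.
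\end{corollary}
\begin{IEEEproof}
Use Theorem \ref{thm:main} with $m=\lfloor tT/2\rfloor-1$ and Theorem \ref{thm:sharp} with $m=\lceil tT/2\rceil$.
In both cases $m/\ell\to\delta_{\rm MDP}(t)$ by \eqref{eq:ell}.
\end{IEEEproof}

\begin{remark}
\begin{enumerate}
\item The error bound is proved for every output of the form \eqref{eq:form}. It is therefore enough to run
Algorithm \ref{alg:grid} with $\tau=1$ and to resolve only its last interval. We have not optimized the constant.
\item The local one step convergence theorem of \cite{fjl} assumes that $\Psi_{E(\lambda)}$ has full column rank.
Theorem \ref{thm:main} verifies this for every $\lambda>\hat\lambda$, with noise of any size.
\item At the order $T+1$ used in \cite{fjl}, the threshold tends to $1/3$.
\end{enumerate}
\end{remark}

\subsection{Selection of the tolerance $\tau$}
A larger tolerance stops the continuation while the active set is still covered by the RIP. This removes the
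obstructions of Theorems \ref{thm:grid} and \ref{thm:sharp}.

\begin{theorem}\label{thm:tau}
Let $k>T$ and $\bd=\sqrt{1-T/k}$, and suppose that $\Delta=\bd-\delta_k>0$. If $\tau\ge1+6/(\rho\bd\Delta)$, then
Algorithm \ref{alg:grid} selects fewer than $k-T$ indices outside $\supp x^\dag$, and
\[
 \|\hat x-x^\dag\|\le\frac{1+\tau}{\sqrt{1-\delta_k}}\,\epsilon .
\]
Conversely, if $t\ge4/3$ and $\delta>\sqrt{1-1/t}$, no choice of $\tau$ and $\rho$ makes Algorithm \ref{alg:grid}
uniformly stable at $(t,\delta)$.
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

The thresholds are compared in Table \ref{tab}.

\begin{table}[h]
\caption{Sharp thresholds for uniform stability, $t\ge4/3$}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
method & threshold for $\delta_{\lceil tT\rceil}$ & $t=2$\\
\hline
MDP on a fixed grid, $\tau=1$ & $0$ & $0$\\
resolved MDP & $t/(t+2)$ & $1/2$\\
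MDP on a fixed grid, $\tau$ large & $\sqrt{1-1/t}$ & $1/\sqrt2$\\
BPDN \cite{cz} & $\sqrt{1-1/t}$ & $1/\sqrt2$\\
\hline
\end{tabular}
\end{table}

\section{Examples}
The two examples below are solved in closed form. Their matrices may be taken square. They can be made
underdetermined by appending any RIP block with orthogonal range, which never becomes active.

\subsection{A nearly singular active set}
Let $\ell\ge2$ be an integer, and let $\phi_1,\dots,\phi_{2\ell}$ have the Gram matrix
\[
 \begin{bmatrix}I&J/\ell\\ J/\ell&I\end{bmatrix}
\]
with blocks of size $\ell$. This matrix is positive semidefinite, and its kernel is spanned by $(\one,-\one)$.
So we have two orthonormal systems whose only linear relation is
\[
 v:=\phi_1+\dots+\phi_\ell=\phi_{\ell+1}+\dots+\phi_{2\ell}.
\]
Here $\phi_i^\top v=1$ for all $i$, and $\|v\|^2=\ell$. The Gram matrix of $k_1$ vectors from the first system and
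$k_2$ from the second differs from $I$ by $\sqrt{k_1k_2}/\ell$ in norm. Hence the RIP constant of order $k$ is at
most $k/(2\ell)$.

Let $q$ be a unit vector orthogonal to all $\phi_i$. For $\xi,\zeta\in(0,1/2)$, set
\[
 c=\sqrt{1-2\xi^2},\qquad \psi=c\,\phi_{2\ell}+\xi(q-\phi_{2\ell-1}),\qquad M=\frac{1-c+\xi}{\xi}\in[1,2].
\]
The matrix $\Phi=[\phi_1,\dots,\phi_{2\ell-1},\psi]$ has independent unit columns, and its RIP constant of order $k$
is at most $k/(2\ell)+o(1)$ as $\xi\to0$. Take $\Psi=[\Phi,\Theta]$, where $\Theta$ has $T$ independent columns and
$\Phi^\top\Theta=0$. The signal is supported on the columns of $\Theta$. With $v'=v-\phi_{2\ell}$, the noise is
\[
 \eta=\eta_0+Mq,\qquad \eta_0=(1+\zeta)v+\zeta v',
\]
and we let $\epsilon=\|\eta\|$. Thus
\begin{equation}\label{eq:eps}
 \epsilon^2=\|\eta_0\|^2+M^2,\qquad \ell<\|\eta_0\|^2\le(1+2\zeta)^2\ell .
\end{equation}

The minimizer of \eqref{eq:lasso} is unique and continuous in $\lambda$, and the problem splits over the two blocks.
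In the first block, put $\mu_1=\min\{\lambda,1+\zeta\}$ and $\mu_2=\min\{\lambda,1+2\zeta\}$, and consider
\begin{equation}\label{eq:path}
 x_i=1+\zeta-\mu_1\ \ (i\le\ell),\qquad x_i=\zeta+\mu_1-\mu_2\ \ (\ell<i<2\ell),\qquad x_{2\ell}=0 .
\end{equation}
Its residual is $\mu_1\phi_{2\ell}+\mu_2v'+Mq$. Hence $d_i=(\mu_1+(\ell-1)\mu_2)/\ell$ for $i\le\ell$ and $d_i=\mu_2$
for $\ell<i<2\ell$, so \eqref{eq:kkt} holds at all $i<2\ell$ for every $\lambda>0$. Finally,
\[
 d_{2\ell}=1+(c-\xi)(\mu_1-1)-\xi(\mu_2-\mu_1),\qquad 0<c-\xi<1 .
\]
This number lies in $(0,\lambda)$ for $\lambda>1$, equals $1$ at $\lambda=1$, and exceeds $\lambda$ for $\lambda<1$.
We obtain three facts about the first block.
\begin{enumerate}
\item[(F1)] For $\lambda\ge1$ the minimizer is \eqref{eq:path}. It vanishes for $\lambda\ge1+2\zeta$ and equals
$(\zeta,\dots,\zeta,0)$ at $\lambda=1$. The index $2\ell$ belongs to $E(1)$, but not to $E(\lambda)$ for $\lambda>1$.
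\item[(F2)] For $\lambda$ slightly below $1$, all $2\ell$ coefficients are nonzero. Indeed, the first $2\ell-1$ stay
positive by continuity. The last is nonzero because \eqref{eq:path}, the minimizer subject to $x_{2\ell}=0$,
violates \eqref{eq:kkt}.
\item[(F3)] A refit that uses all $2\ell$ columns reproduces $\eta$. Its coefficient of $\psi$ is therefore $M/\xi$,
and its distance from $x^\dag$ is at least $1/\xi$. By \eqref{eq:eps}, $\epsilon$ stays bounded as $\xi\to0$.
\end{enumerate}

\subsection{Selected sets beyond the order of the RIP}
Fix $\delta\in(0,1/2)$, $T\ge2$ and a positive integer $N<T(1-\delta)/(1-2\delta)$. Let $\Psi=[\Phi,\Theta]$ have
orthogonal blocks of $N$ and $T$ columns, with $\Phi^\top\Phi=(1-\delta)I+(\delta/T)J$ and
\begin{equation}\label{eq:theta}
 \Theta^\top\Theta=\Big(1+\frac{\delta}{T-1}\Big)I-\frac{\delta}{T-1}J .
\end{equation}
Then $\delta_{2T+2}\le(1+2/T)\delta$, so Assumption 1 holds with $m=T$ when $T$ is large. Let $\eta$ be the vector in
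the range of $\Phi$ with $\Phi^\top\eta=\one$. The choice of $N$ gives
\[
 \epsilon^2:=\|\eta\|^2=\frac{N}{1-\delta+\delta N/T}<\frac{T}{1-\delta}.
\]
Let $x^\dag$ equal $\sigma(1-\delta)^{-1}\one$ on the second block, with $\sigma<1$ so close to $1$ that
$\|\Psi x^\dag\|^2=\sigma^2T/(1-\delta)>\epsilon^2$. An accepted set must contain a column of $\Theta$. Since
$\Theta^\top y=\sigma\one$, this forces $\hat\lambda\le\sigma<1$, and then all $N$ columns of $\Phi$ are in the support.
For $\delta=0.49$, one can take $N=25T$, and $N/T$ is unbounded as $\delta\uparrow1/2$. This is why the proof of
Theorem \ref{thm:main} needs an estimate that does not count columns.

\section{Conclusion}
We have determined the RIP thresholds for stability of the modified discrepancy principle. At order $2T$ they are
$0$ on a fixed grid, $1/2$ with a resolved stopping point, and $1/\sqrt2$ with an enlarged tolerance.
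The negative results use worst case matrices and noise, so they are consistent with the good behavior observed in
\cite{fjl} on random instances. Some questions remain open. First, the orders in Theorems \ref{thm:main} and
\ref{thm:sharp} differ by two, and we do not know the exact threshold at a fixed $T$. Second, for $t<1$ we have not
determined the threshold within the class of matrices with unit columns. Last, it would be useful to know the
threshold on a grid for a prescribed moderate value of $\tau$.

\appendices
\section{Proof of Theorem \ref{thm:cond}}
Averaging RIP inequalities over sparse vectors with a prescribed mean is the method of Cai and Zhang \cite{cz}.
We generate these vectors by the pivotal sampling of Deville and Till\'e \cite{dt}.

\begin{lemma}\label{lem:piv}
Let $\vartheta>0$ and $u\in[0,\vartheta]^N$. There is a random $U\in\{0,\vartheta\}^N$ with mean $u$ and at most
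$\lceil\|u\|_1/\vartheta\rceil$ nonzero entries. If $\|u\|_1/\vartheta$ is an integer, the covariance matrix of $U$ is a
sum of matrices $zz^\top$ with $2$-sparse $z$.
\end{lemma}
\begin{IEEEproof}
While two coordinates lie in $(0,\vartheta)$, move them by opposite amounts until one of them reaches $0$ or
$\vartheta$. Choose between the two directions with probabilities that make the mean increment zero. The sum of the
coordinates is preserved, and the increments are $2$-sparse and uncorrelated. At most one coordinate in
$(0,\vartheta)$ remains, and none remains in the integer case. Round it to $0$ or $\vartheta$ with the correct mean.
\end{IEEEproof}

Note that $\Ex\|U\|^2=\vartheta\|u\|_1$, and that $U_i=u_i$ whenever $u_i\in\{0,\vartheta\}$. If a vector $h$ has more
than $k$ nonzero entries, the continuous function $\vartheta\mapsto\sum_i\min\{|h_i|/\vartheta,1\}$ takes the value $k$.
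So there is a $\vartheta>0$ such that
\begin{equation}\label{eq:clip}
 u_i=\min\{|h_i|,\vartheta\}\quad\text{satisfies}\quad\|u\|_1=k\vartheta .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cond}]
We may assume that the minimum in the statement is positive. If $h_A$ is $k$-sparse, the claim follows from the RIP.
Otherwise, change the signs of columns and of the corresponding entries of $h$ so that $\Psi_i^\top w\ge1$ on $A$.
Apply \eqref{eq:clip} to $h_A$, and extend $u$ by zero outside $A$. Split $u=u^++u^-$, where $u^+$ is supported on
$\{h_i>0\}$ and $u^-$ on $\{h_i<0\}$. Draw $U^+$ and $U^-$ from Lemma \ref{lem:piv} \emph{independently}, and set
\[
 Z^\pm=U^\pm-u^\pm,\qquad X=h+Z^+-Z^-,\qquad Y=u+Z^++Z^- .
\]
The vector $Y=U^++U^-$ is $(k+1)$-sparse, since $\lceil a\rceil+\lceil k-a\rceil\le k+1$. For $i\in A$ we have
$|X_i|=Y_i$ if $|h_i|<\vartheta$, and $Y_i=\vartheta$ otherwise. Hence $\supp X\subseteq\supp Y\cup F$, and the RIP
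applies to both vectors.

By independence, $X$ and $Y$ have the same covariance matrix. Therefore
\[
 \Ex\|\Psi X\|^2-\Ex\|\Psi Y\|^2=\|\Psi h\|^2-\|\Psi u\|^2,\qquad
 \Ex\|X\|^2-\Ex\|Y\|^2=\|h\|^2-\|u\|^2 .
\]
The lower RIP bound for $X$, the upper bound for $Y$ and $\Ex\|Y\|^2=k\vartheta^2$ give
\[
 \|\Psi h\|^2\ge\|\Psi u\|^2+(1-\delta)(\|h\|^2-\|u\|^2)-2\delta k\vartheta^2 .
\]
Moreover, $\|w\|\|\Psi u\|\ge w^\top\Psi u\ge\|u\|_1=k\vartheta$. Thus
\[
 \|\Psi h\|^2\ge(1-\delta)(\|h\|^2-\|u\|^2)+\Big(\frac k{\|w\|^2}-2\delta\Big)k\vartheta^2 .
\]
The claim follows from $\|u\|\le\|h\|$ and $\|u\|^2\le k\vartheta^2$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:grid}}
\begin{IEEEproof}
Use the example of Section III-A with orthonormal $\Theta$ and $\ell>\max\{T,k/(2\delta)\}$. Choose $\zeta$ with
$1+2\zeta<1/\rho$ and $2\ell\zeta^2<1$. Then choose $\xi$ so small that $\delta_k\le\delta$ and $1/\xi\ge K\epsilon$.
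By (F1), (F2) and continuity, there is a $\lambda_1<1$ with $\lambda_1/\rho>1+2\zeta$ at which the first block of the
minimizer has full support and norm less than $1$.

Let $x^\dag$ equal $(\lambda_1/\rho)\one$ on the second block. By (F1), $\|\Phi^\top y\|_\infty\le1+2\zeta$. Hence
$\lambda_0=\lambda_1/\rho$, and $\lambda_1$ is the first grid point. The empty set is rejected because
$\|y\|^2=\epsilon^2+\|x^\dag\|^2$. At $\lambda_1$ all columns are in the support, so $R(A_1)=0$ and the algorithm stops.
Now (F3) gives $\|\hat x-x^\dag\|\ge K\epsilon$, whereas
\[
 \|x(\lambda_1)-x^\dag\|^2\le1+T\lambda_1^2\le1+\ell\le\epsilon^2 .
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}
We first give some preliminary estimates. Call a symmetric matrix $G$ \emph{$(k,\delta)$-isometric} if
$|z^\top(G-I)z|\le\delta\|z\|^2$ for all $k$-sparse $z$. We do not require $G$ to be positive semidefinite, which
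allows us to perturb it. The next lemma is a variant of the transfer principle in \cite{oli}.

\begin{lemma}\label{lem:round}
For every vector $h$ and integer $k\ge1$ there are a vector $u$ with $0\le u_i\le|h_i|$ and a random $k$-sparse
vector $X$ with mean $h$ such that
\[
 \nu:=\Ex\|X-h\|^2=\|u\|_1^2/k-\|u\|^2 .
\]
If $k\ge2$ and $G$ is $(k,\delta)$-isometric, then
\begin{equation}\label{eq:transfer}
 h^\top Gh\ge(1-\delta)\|h\|^2-2\delta\nu .
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $h$ is $k$-sparse, take $u=0$ and $X=h$. Otherwise take $u$ from \eqref{eq:clip}, $U$ from Lemma \ref{lem:piv}, and
$X_i=h_i+\operatorname{sign}(h_i)(U_i-u_i)$. Then $\supp X=\supp U$, and $\nu$ has the stated value. The covariance of
$X$ is a sum of matrices $zz^\top$ with $2$-sparse $z$. Hence
\[
 h^\top Gh=\Ex X^\top GX-\Ex(X-h)^\top G(X-h)\ge(1-\delta)(\|h\|^2+\nu)-(1+\delta)\nu .
\]
\end{IEEEproof}

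The next two lemmas are stated for two choices of the parameters $k,\bd,L$, given $m\ge1$.
The second choice is used only in Appendix E.
\[
\begin{array}{llll}
\text{Case I:}& k=2m,&\bd=m/\ell,&L=\ell,\ \text{with $\ell$ from \eqref{eq:ell}};\\[2pt]
\text{Case II:}& k=T+m,&\bd=\sqrt{m/(T+m)},&L=T/(1-\bd).
\end{array}
\]

\begin{lemma}\label{lem:core}
In either case, let $S$ and $B$ be disjoint sets with $|S|\le T$ and $|B|\le m$. Let $G$ be a $(k,\delta)$-isometric
matrix indexed by $S\cup B$, with $\delta<\bd$. For a vector $e$, put $a=\|e_S\|_1$ and $b=\|e_B\|_1$.
\begin{enumerate}
\item[(a)] For every $e$, we have $e^\top Ge\ge(a-b)_+^2/L$.
\item[(b)] If $|B|=m$, there is no $e$ for which $g=Ge$ satisfies
\begin{equation}\label{eq:sat}
 |g_i|\le1\ \ (i\in S),\qquad |g_i|=1,\ \ g_ie_i\le0\ \ (i\in B).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1. Case II, and Case I with $m\ge T$.} Here $T+m\le k$, $\bd^2\le m/(T+m)$ and $L=T/(1-\bd)$.
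Thus $\|G-I\|\le\delta$, and (a) follows from $\|e\|^2\ge a^2/T$. If \eqref{eq:sat} holds, then
$\|g-e\|\le\delta\|e\|$ gives
\[
 \|g_S\|^2+m\le2g^\top e-(1-\delta^2)\|e\|^2\le2\|g_S\|\|e\|-(1-\delta^2)\|e\|^2\le\frac{\|g_S\|^2}{1-\delta^2}.
\]
As $\|g_S\|^2\le T$, this implies $\delta^2\ge m/(T+m)$, a contradiction.

\emph{Step 2. Part (a) in Case I with $m<T$.} Now $\bd<1/2$. Put $V=\|e\|^2-a^2/T-b^2/m\ge0$. Apply
Lemma \ref{lem:round} to $e$ with sparsity $2m$, and let $a'=\|u_S\|_1\le a$ and $b'=\|u_B\|_1\le b$. Then
\[
 \nu\le\frac{(a'+b')^2}{2m}-\frac{a'^2}{T}-\frac{b'^2}{m}\le\Big(\frac1{2m}-\frac1T\Big)_+a^2+\frac{ab}{m}.
\]
From \eqref{eq:ell}, both for $2m\ge T$ and for $2m<T$,
\[
 \frac{1-\bd}{T}-2\bd\Big(\frac1{2m}-\frac1T\Big)_+=\frac1\ell,\qquad \frac{1-\bd}{m}\ge\frac{\bd}{m}=\frac1\ell .
\]
Hence \eqref{eq:transfer}, used with the constant $\bd$, yields
\begin{equation}\label{eq:lower}
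 e^\top Ge\ge\frac{mV+(a-b)^2}{\ell},
\end{equation}
which proves (a).

\emph{Step 3. Part (b) in Case I with $m<T$.} Suppose that \eqref{eq:sat} holds, and put $D=a-b$. Then
$e^\top Ge=g^\top e\le D$, and \eqref{eq:lower} gives $mV+D^2\le\ell D$. So $0\le D\le\ell$, and
\begin{equation}\label{eq:upper}
 mV+a^2+b^2=mV+D^2+2Db+2b^2\le(\ell+2b)^2 .
\end{equation}
Apply Lemma \ref{lem:round} to $e_S$ with sparsity $m$, and leave $e_B$ unchanged. This gives a random vector $X$ with
mean $e$ and
\[
 \Ex\|X\|^2\le\|e\|^2+\Big(\frac1m-\frac1T\Big)a^2=\frac{mV+a^2+b^2}{m}.
\]
Let $z$ equal $g$ on $B$ and zero on $S$. The vectors $z$ and $X$ are supported in a common set of at most $2m$ indices,
so $z^\top(G-I)X\le\delta\sqrt m\|X\|$. Taking expectations and using \eqref{eq:upper}, we find
\[
 m+b=z^\top(G-I)e\le\delta(\ell+2b)<\bd(\ell+2b)\le m+b,
\]
a contradiction.
\end{IEEEproof}

In the next lemma, the passage from a sparsity constrained minimizer to a global one follows \cite{mcrae}, and the
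vector $w$ is a source element in the sense of \cite{ghs}. Inequalities of type (c) underlie the recovery theorems
of \cite{cz,zl}. What matters here is the exact value of $L$.

\begin{lemma}\label{lem:path}
In either case, let $\delta_k\le\delta<\bd$, and put
\[
 \Delta=\bd-\delta,\qquad \Lambda=2\lceil(T+m)/k\rceil,\qquad C_0=\sqrt\Lambda\,(1+\Lambda/\Delta).
\]
Let $|S|\le T$, and let the data satisfy \eqref{eq:data} with $\supp x^\dag\subseteq S$.
\begin{enumerate}
\item[(a)] If $h$ has at most $m$ nonzero entries outside $S$, then $\|\Psi h\|^2\ge\Delta\|h\|^2$.
\item[(b)] If $\lambda\sqrt m>C_0\epsilon$, then $|E(\lambda)\setminus S|<m$.
\item[(c)] For all $h\in\R^p$, we have $\|h_S\|_1-\|h_{S^c}\|_1\le\sqrt L\,\|\Psi h\|$.
\item[(d)] For all $\lambda>0$, we have $\|r(\lambda)\|^2\le\epsilon^2+L\lambda^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $B$ disjoint from $S$ with $|B|\le m$, let $G$ be the Gram matrix of $\Psi_{S\cup B}$. Splitting the columns
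into groups of at most $k$ shows that $\|G\|\le\Lambda$.

(a) For $0\le\gamma<\Delta$, Lemma \ref{lem:core}(a) shows that $G-\gamma I$ is positive semidefinite.

(b) We claim that there is no pair $(x,B)$ with $|B|=m$ and $\supp x\subseteq S\cup B$ such that
$d=\Psi^\top(y-\Psi x)$ satisfies \eqref{eq:kkt} on $S\cup B$ and $|d_i|=\lambda$ on $B$. Given such a pair, restrict the
vectors $e=(x^\dag-x)/\lambda$, $g=d/\lambda$ and $f=\Psi^\top\eta/\lambda$ to $S\cup B$. Then $g=Ge+f$, and
\eqref{eq:sat} holds. If $\|f\|<\Delta\|e\|$, a multiple $H$ of a symmetric orthogonal matrix satisfies $He=f$ and
$\|H\|<\Delta$, and $G+H$ contradicts Lemma \ref{lem:core}(b). Hence $\|e\|\le\|f\|/\Delta$, and
\[
 \sqrt m\le\|g\|\le(1+\Lambda/\Delta)\|f\|\le C_0\epsilon/\lambda .
\]
This contradicts the hypothesis and proves the claim.

Now minimize \eqref{eq:lasso} over the vectors with at most $m$ nonzero entries outside $S$. A minimizer $x$ exists
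and satisfies \eqref{eq:kkt} on $S\cup\supp x$. By the claim, it has fewer than $m$ nonzero entries outside $S$. Every
single coordinate can therefore be varied, so \eqref{eq:kkt} holds everywhere and $x$ is a global minimizer.
If $|E(\lambda)\setminus S|\ge m$, we can extend $\supp x\setminus S$ to a set $B\subseteq E(\lambda)\setminus S$ of size $m$,
again contradicting the claim.

(c) Let $z$ be supported on $S$, with $z_i=\pm1$ and $z_ih_i=|h_i|$ there. Let $x$ minimize \eqref{eq:lasso} for the exact
data $\Psi z$, and put $e=(z-x)/\lambda$ and $w=\Psi e$. By (b) with $\epsilon=0$, the vector $e$ has fewer than $m$
nonzero entries outside $S$. From \eqref{eq:kkt} and Lemma \ref{lem:core}(a),
\[
 \|w\|^2=e^\top\Psi^\top w\le\|e_S\|_1-\|e_{S^c}\|_1\le\sqrt L\,\|w\| .
\]
Thus $\|w\|^2\le L$, and $\|e\|^2\le L/\Delta$ by (a). For small $\lambda$, the vector $x=z-\lambda e$ has the signs of $z$
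on $S$. Then $\Psi_S^\top w=z_S$ and $\|\Psi^\top w\|_\infty\le1$, so that
$\|h_S\|_1-\|h_{S^c}\|_1\le w^\top\Psi h\le\sqrt L\|\Psi h\|$.

(d) Let $x$ be a minimizer and $h=x^\dag-x$. By \eqref{eq:kkt} and (c), $d^\top h\le\lambda\sqrt L\|\Psi h\|$.
Since $\eta=r-\Psi h$, we obtain
\[
 \|r\|^2=\|\eta\|^2+2d^\top h-\|\Psi h\|^2\le\epsilon^2+L\lambda^2 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We use Case I with $\delta=\delta_{2m+2}$ and $S=\supp x^\dag$. Note that $\Delta\le\min\{\bd,1-\delta\}$ and
$\|\Psi(\hat x-x^\dag)\|\le2\epsilon$. If the algorithm stops at step 1, Lemma \ref{lem:path}(a) bounds the error by
$2\epsilon/\sqrt\Delta$. So let $\hat x=x^{A\cup\{j\}}$, with $x,\lambda,A,j$ as in \eqref{eq:form}, and write $r=r(\lambda)$.

\emph{Step 1. Conditioning.} Suppose $A\ne\emptyset$ and put $w=P_Ar/\lambda$. Then $|\Psi_i^\top w|=1$ on $A$.
Since $\supp x\subseteq A$, we have $(I-P_A)r=(I-P_A)y$. As $A$ is rejected, Lemma \ref{lem:path}(d) gives
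\[
 \lambda^2\|w\|^2=\|r\|^2-R(A)^2<\ell\lambda^2 .
\]
By Theorem \ref{thm:cond} with $k=2m$ and $F=\{j\}$, the eigenvalues of the Gram matrix of $\Psi_{A\cup\{j\}}$ are at least
\[
 \min\{1-\delta,\ 2m/\ell-2\delta\}\ge\Delta .
\]
For $A=\emptyset$ this follows from the RIP. For $\lambda>\hat\lambda$ the set $E(\lambda)$ is rejected, and the same
argument with $A=E(\lambda)$ and $F=\emptyset$ completes the proof of the second assertion.

\emph{Step 2. Large $\lambda$.} If $\lambda\sqrt m>C_0\epsilon$, then $\hat x-x^\dag$ has fewer than $m$ nonzero entries
outside $S$ by Lemma \ref{lem:path}(b). Part (a) of that lemma gives $\|\hat x-x^\dag\|\le2\epsilon/\sqrt\Delta$.

\emph{Step 3. Small $\lambda$.} Let $\lambda\sqrt m\le C_0\epsilon$. We have $\Lambda\le\ell/m+2\le3/\Delta$, and so
$C_0^2\le48\Delta^{-5}$. Lemma \ref{lem:path}(d) yields
\begin{equation}\label{eq:r}
 \|r\|\le(1+C_0^2/\bd)^{1/2}\epsilon\le7\Delta^{-3}\epsilon .
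\end{equation}
The vector $\hat x-x$ is supported on $A\cup\{j\}$, and $\Psi(\hat x-x)=P_{A\cup\{j\}}r$. By Step 1,
\begin{equation}\label{eq:refit}
 \|\hat x-x\|\le\Delta^{-1/2}\|r\| .
\end{equation}

It remains to estimate $h=x^\dag-x$. Since $\|r\|\ge R(A)>\|\eta\|$, we have $\|\Psi h\|\le2\|r\|$. For the same reason,
the optimality of $x$ implies $\|x\|_1\le\|x^\dag\|_1$, and hence $\|h_{S^c}\|_1\le\|h_S\|_1$. Multiply the columns in $S$
by $1-\Delta/4$. The new matrix has RIP constant of order $2m$ at most $\delta+\Delta/2<\bd$, so
Lemma \ref{lem:path}(c) applies to it and gives
\[
 \frac\Delta4\|h_S\|_1\le\frac{\|h_S\|_1}{1-\Delta/4}-\|h_{S^c}\|_1\le\sqrt\ell\,\|\Psi h\| .
\]
Thus $\|h\|_1\le8\sqrt\ell\,\|\Psi h\|/\Delta$. Now \eqref{eq:transfer}, with $\nu\le\|h\|_1^2/(2m)$ and $\delta\ell\le m$,
shows that
\[
 \Delta\|h\|^2\le(1-\delta)\|h\|^2\le\|\Psi h\|^2+\frac{\delta}{m}\|h\|_1^2\le65\Delta^{-2}\|\Psi h\|^2 .
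\]
Hence $\|h\|\le18\Delta^{-3/2}\|r\|$. Together with \eqref{eq:r} and \eqref{eq:refit}, this gives
$\|\hat x-x^\dag\|\le19\Delta^{-3/2}\|r\|\le133\Delta^{-9/2}\epsilon$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sharp}}
\begin{IEEEproof}
It suffices to treat $\delta$ slightly above $m/\ell$. Use the example of Section III-A with $\ell$ from \eqref{eq:ell}.
For small $\xi$, the RIP constant of order $2m$ of $\Phi$ is below $\delta$. If $2m\ge T$, let $\Theta$ satisfy
\eqref{eq:theta}, so that its columns are unit vectors. If $2m<T$, let
\[
 \Theta^\top\Theta=(1+\delta)I-\frac\delta mJ .
\]
In both cases $\Theta^\top\Theta$ is $(2m,\delta)$-isometric, and hence $\delta_{2m}\le\delta$ for $\Psi$. The vector $\one$ is
an eigenvector of $\Theta^\top\Theta$, with eigenvalue $\omega=1-\delta$ in the first case and
$\omega=1+\delta-\delta T/m$ in the second. This eigenvalue is strictly decreasing in $\delta$ and equals $T/\ell$ at
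$\delta=m/\ell$. Thus $0<\omega<T/\ell$, and $\Theta^\top\Theta$ is positive definite.

Since $T/\omega>\ell$, there is a $\sigma\in(0,1)$ such that
\[
 Q:=\sigma^2T/\omega\in(\ell,\ell+1).
\]
Let $x^\dag$ equal $(\sigma/\omega)\one$ on the second block. Then $\|\Psi x^\dag\|^2=Q$ and $\Theta^\top y=\sigma\one$, so
no column of $\Theta$ is indexed by $E(\lambda)$ when $\lambda>\sigma$. By \eqref{eq:eps} we can fix $\zeta$,
independently of $\xi$, such that $\|\eta_0\|^2<Q$.

Every $A\subseteq\{1,\dots,2\ell-1\}$ is rejected, because $R(A)^2\ge Q+M^2>\epsilon^2$. The set $\{1,\dots,2\ell\}$ is
accepted, because its squared residual is $Q<\ell+1\le\epsilon^2$. By (F1), $\hat\lambda=1$, and
Algorithm \ref{alg:res} appends the single index $2\ell$ to $\{1,\dots,2\ell-1\}$. By (F1) and (F2),
Algorithm \ref{alg:grid} selects the same set on every sufficiently fine grid. Finally, (F3) gives
$\|\hat x-x^\dag\|\ge K\epsilon$ when $\xi$ is small.
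\end{IEEEproof}

\section{Proof of Theorem \ref{thm:tau}}
\begin{IEEEproof}
We use Lemma \ref{lem:path} in Case II, with $m=k-T$ and $S=\supp x^\dag$. Here $\Lambda=2$ and $C_0^2\le18/\Delta^2$.
Also $L=k(1+\bd)\le2k$, so $m/L\ge\bd^2/2$. Suppose that the algorithm stops at $s\ge1$. Then
\[
 \tau^2\epsilon^2<R(A_{s-1})^2\le\|r(\lambda_{s-1})\|^2\le\epsilon^2+L\lambda_{s-1}^2 ,
\]
and therefore
\[
 m\lambda_s^2>\tfrac12\rho^2\bd^2(\tau^2-1)\epsilon^2\ge C_0^2\epsilon^2 .
\]
By Lemma \ref{lem:path}(b), $|A_s\setminus S|<m$. This also holds if $s=0$. Hence $\hat x-x^\dag$ is $k$-sparse, and
the error bound follows from $\|\Psi(\hat x-x^\dag)\|\le(1+\tau)\epsilon$.

For the converse we follow the path on the matrices which show sharpness for BPDN \cite{dg,cz}. Let
$\delta_\circ=\sqrt{1-1/t}$, $c=1/\delta_\circ-1\in(0,1]$ and $N=\lceil T/c\rceil-1$. In $\R^{T+N}$, put
\[
 z=(\one,-c\one),\qquad \Psi=\sqrt{1+\delta_\circ}\,\Big(I-\frac{zz^\top}{\|z\|^2}\Big),\qquad x^\dag=(\one,0),\qquad\epsilon=0 .
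\]
Any $\lceil tT\rceil$ coordinates carry at most the fraction
\[
 \frac{T+c^2(\lceil tT\rceil-T)}{T+c^2N}\longrightarrow\frac{1+c^2(t-1)}{1+c}=\frac{2\delta_\circ}{1+\delta_\circ}
 \qquad(T\to\infty)
\]
of $\|z\|^2$. Hence $\delta_{\lceil tT\rceil}\le\delta_\circ+o(1)$. We have $y=\Psi(0,c\one)$, and $\Psi^\top y$ is a
positive multiple of $(cN\one,T\one)$, where $cN<T$. For $\lambda<\lambda_0$, the vector
$(1-\lambda/\lambda_0)(0,c\one)$ therefore satisfies \eqref{eq:kkt}, and $E(\lambda)$ consists of the last $N$ indices.
These columns are independent, so the minimizer is unique. For all $\tau$ and $\rho$, the output is
$(0,c\one)\ne x^\dag$, although $\epsilon=0$.
\end{IEEEproof}

\end{document}
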